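# Derandomizing Hierarchical Federated Learning with Proximal Clients: Exponential in the Number of Clients, Not in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Kim, and Yousefian model heterogeneous federated learning by a bilevel problem, which they solve by randomized smoothing in the model dimension $n$. We ask whether the dimension and the randomization can be removed. We consider their model with $m$ convex proximal clients, a squared drift penalty, a known smooth server loss, and initial value at most $G^2/2$. The goal is an $(\eta,\epsilon)$-Goldstein stationary point, where $\eta\le\epsilon\le G$. Let $\kappa=G/\epsilon$. The dimension can be removed: $(\epsilon/\eta)(33m\kappa)^{m+2}$ proximal evaluations suffice deterministically, and a number polynomial in $m$, $\kappa$, and $\epsilon/\eta$ suffices with randomization. The randomization cannot be removed cheaply. If $n\ge\kappa^2\ln\kappa$ and $2\le m\le c\sqrt\kappa/\ln\kappa$, every deterministic method needs more than $(\kappa/(Cm^2\ln^2\kappa))^{m-1}$ queries. This holds even if the client losses are smooth and strongly convex and each query reveals all their derivatives. For fixed $m$, $\eta=\epsilon$, and large $n$, the deterministic exponent of $1/\epsilon$ therefore lies between $m-1$ and $m+2$.

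## I. Introduction

Federated learning (FL) trains a shared model on data held by clients whose losses may differ widely. Personalized methods let each client keep its own model, often a proximal point of its loss [2]. Qiu, Kim, and Yousefian [1] proposed that the server minimize its own loss plus a penalty on the drift of these local models. The resulting implicit function is nonconvex and nonsmooth. Their method, ZO-HFL, smooths it over a ball in $\mathbb R^n$. For a Lipschitz penalty and stochastic local steps, it drives the smoothed gradient below $\epsilon$ in $\mathcal O(n^4\eta^{-4}\epsilon^{-4})$ rounds, where $\eta$ is the smoothing radius.

For general Lipschitz functions, the role of randomization is understood. Randomized first-order methods reach Goldstein stationarity at dimension-free rates [3], [4], and deterministic ones cannot [5], [6]. Kornowski [7] and Ding and Yuan [8] recently showed that deterministic methods need $(1/\epsilon)^{\Omega(n)}$ queries. Structure can avoid this barrier, for instance a bounded modulus of nonconvexity [9].

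If the lower level may depend on $x$ arbitrarily, one client can encode any Lipschitz function, and [7], [8] apply directly. The model implemented in [1], however, is much more rigid, and those results do not cover it. This leaves a question: *When the clients are convex and proximal, is randomization still needed, and what determines the cost of doing without it?*

We study that model with its penalty and proximal parameters scaled to one:

$$\min_{x\in\mathbb R^n}\ f(x)=f_1(x)+\tfrac12\sum_{i=1}^m\omega_i\|x-y_i(x)\|^2,\qquad y_i(x)=\arg\min_y\big\{\ell_i(y)+\tfrac12\|x-y\|^2\big\}.\tag{1}$$

Here $f_1$ is the server loss, $\ell_i$ is the loss of client $i$, and the weights $\omega_i>0$ sum to one.

Under Assumption 1 below, and for $\eta\le\epsilon\le G$, our contributions are as follows.

(i) We give a zeroth-order method that smooths only along the $m$ client drifts. With accurate proximal evaluations, its complexity does not depend on $n$ (Theorem 1). It is exponential in $m$ if run deterministically and polynomial if randomized.

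(ii) Our main result is that the exponential dependence is necessary. For $n\ge\kappa^2\ln\kappa$ and $\kappa$ large relative to $m$, deterministic methods need $\kappa^{m-1}$ queries, up to logarithms and factors depending on $m$ (Theorem 2). The relevant count is the number of *distinct* clients, so heterogeneity is what forces randomization.

(iii) We deduce an exponential separation between deterministic and randomized methods, and a lower bound on the number of random bits (Corollary 1).

The lower bound borrows several ideas. A direction nearly orthogonal to all differences of queries is used in [7], [8]. Hiding a stationary point at the end of a path goes back to [10], and Brouwer-type hardness is applied to Goldstein stationarity in [11].

The new difficulty is that the adversary cannot design $f$ freely and may only perturb convex client losses. We show that such a perturbation enters $f$ through its *divergence*. We then build a vector field of constant divergence that vanishes at all queries. An isoperimetric inequality determines how many queries this field can accommodate, and it produces the exponent $m-1$.

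**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for the coordinate vectors, and $\mathbb B(x,r)$ for the closed ball. The Goldstein subdifferential $\partial_\eta f(x)$ is the convex hull of the Clarke subgradients at points of $\mathbb B(x,\eta)$. A point $x$ is *$(\eta,\epsilon)$-stationary* if $\partial_\eta f(x)$ contains a vector of norm at most $\epsilon$. A unit vector $u$ is *$\alpha$-orthogonal* to $y$ if $|u^\top y|\le\alpha\|y\|$. Throughout, $\kappa=G/\epsilon$.

## II. Assumption and Algorithm Outline

**Assumption 1.** (i) Each $\ell_i$ is closed, proper, and convex. It may include the indicator of a fixed local constraint set. (ii) The function $f_1$ is nonnegative, has a $1$-Lipschitz gradient, and is known to the server. (iii) $f(0)\le G^2/2$.

Let $M_i(x)=\min_y\{\ell_i(y)+\frac12\|x-y\|^2\}$ be the Moreau envelope. The *drift* $d_i(x)=x-y_i(x)$ equals $\nabla M_i(x)$ and is $1$-Lipschitz. Its Jacobian is symmetric wherever it exists. At points where all drifts are differentiable,

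$$\nabla f=\nabla f_1+\sum_i\omega_i(\nabla d_i)\,d_i.\tag{2}$$

Jensen's inequality and the bound $\|\nabla f_1\|^2\le2f_1$ give

$$\sum_i\omega_i\|d_i\|\le\sqrt{2f},\qquad\|\nabla f\|\le2\sqrt f.\tag{3}$$

In particular, $\sqrt f$ is $1$-Lipschitz.

**Definition 1.** A *proximal query* returns $y_i(x)$ for a chosen pair $(i,x)$. A *local query* returns the germ of $M_i$, or the germ of $\ell_i$, at a chosen point. A germ specifies the function on a neighborhood of undisclosed size. It determines the value and all derivatives that exist.

Our method uses only proximal queries. The lower bound allows local queries, so it also covers hypergradient and higher-order methods.

By (2), we need the derivative of $d_i$ in the single direction $d_i$. As in Hessian-free meta-learning [12], this is a finite difference. Because $f$ is nonsmooth, all clients must average their differences over a *common* set. We use the set spanned by the drifts. Let

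$$s=\frac{\eta}{64G},\qquad h=\frac{s\epsilon}{16m},\qquad\zeta_x(\tau)=s\sum_i\tau_i\omega_id_i(x),\quad\tau\in[-1,1]^m.$$

Write $\tau^{i,\pm}$ for $\tau$ with its $i$th entry replaced by $\pm1$, and define

$$\gamma_x(x',\tau)=\frac1{2s}\sum_i\Big[d_i\big(x'+\zeta_x(\tau^{i,+})\big)-d_i\big(x'+\zeta_x(\tau^{i,-})\big)\Big],\qquad\Gamma_x(x')=\mathbb E[\gamma_x(x',\tau)],$$

where $\tau$ is uniform on $[-1,1]^m$.

**Algorithm 1.** Start at $x=0$ and repeat the following steps.

1. Each client $i$ sends $d_i(x)$ to the server.
2. The server selects a finite list of nodes $\tau\in[-1,1]^m$.
3. It queries the clients and sets $\hat g$ to $\nabla f_1(x)$ plus the average of $\gamma_x(x,\tau)$ over the nodes.
4. If $\|\hat g\|\le5\epsilon/8$, it returns $x$. Otherwise it replaces $x$ by $x^+=x-h\hat g/\|\hat g\|$.

## III. Convergence Analysis

We measure progress by the potential $P(x)=\mathbb E[f(x+\zeta_x(\tau))]\ge0$.

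**Lemma 1.** Let Assumption 1 hold and $0<\eta\le\epsilon\le G$. Then $P(0)\le G^2$. If $P(x)\le P(0)$, then $\sum_i\omega_i\|d_i(x)\|\le2G$. If moreover $\|\hat g-\nabla f_1(x)-\Gamma_x(x)\|\le\epsilon/8$, the following hold.

(i) If $\|\hat g\|\le5\epsilon/8$, then $x$ is $(\eta,\epsilon)$-stationary.

(ii) Otherwise, $P(x^+)\le P(x)-h\epsilon/5$.

*Proof.* By (3), $\|\zeta_x\|\le s\sqrt{2f(x)}$, and so $(1-\sqrt2s)^2f\le P\le(1+\sqrt2s)^2f$. Since $s\le1/64$, we have $P(0)\le G^2$, and $P(x)\le P(0)$ implies $\sqrt{f(x)}\le3G/4$. Hence $\sum_i\omega_i\|d_i(x)\|\le2G$ and $\|\zeta_x\|\le\eta/32$, and $f$ is $2G$-Lipschitz on $\mathbb B(x,\eta/16)$.

Let $F(x')=\mathbb E[f(\tilde x)]$, where $\tilde x=x'+\zeta_x(\tau)$. By the theorems of Rademacher and Fubini, for almost every $x'$ all drifts are differentiable at $\tilde x$ for almost every $\tau$. Take such an $x'$ in $\mathbb B(x,2h)$. Then $\tilde x\in\mathbb B(x,\eta/16)$, and $\nabla F(x')=\mathbb E[\nabla f(\tilde x)]$ belongs to $\partial_\eta f(x)$. By (2),

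$$\Big\|\nabla f(\tilde x)-\nabla f_1(x)-\sum_i\omega_i\nabla d_i(\tilde x)\,d_i(x)\Big\|\le2\|\tilde x-x\|\le\epsilon/8.$$

The derivative of $d_i(\tilde x)$ with respect to $\tau_i$ is $s\omega_i\nabla d_i(\tilde x)d_i(x)$. Integrating over $\tau_i$ shows that the sum above has expectation $\Gamma_x(x')$. Since $\Gamma_x$ is $(m/s)$-Lipschitz, $\|\Gamma_x(x')-\Gamma_x(x)\|\le\epsilon/8$. Therefore

$$\|\nabla F(x')-\hat g\|\le3\epsilon/8\quad\text{for almost every }x'\in\mathbb B(x,2h).$$

This proves (i). In case (ii), it gives $F(x^+)\le F(x)-h\epsilon/4$. Finally, $F(x)=P(x)$ and $\|\zeta_{x^+}-\zeta_x\|\le sh$, so $P(x^+)-F(x^+)\le2Gsh\le h\epsilon/32$. ∎

**Theorem 1 (Dimension-free guarantees).** Let Assumption 1 hold and $0<\eta\le\epsilon\le G$. Put $R=1+5120\,mG^3/(\eta\epsilon^2)$.

(i) **[Deterministic]** Let the nodes be the cell centers of the uniform grid with $q=\lceil32m\kappa\rceil$ cells per axis. Algorithm 1 returns an $(\eta,\epsilon)$-stationary point within $R$ iterations, using at most $(\epsilon/\eta)(33m\kappa)^{m+2}$ proximal queries.

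(ii) **[Randomized]** Let $\delta\in(0,1)$, and draw $B=\lceil2^{13}\kappa^2\ln(R/\delta)\rceil$ fresh independent uniform nodes in each iteration. With probability at least $1-\delta$, Algorithm 1 returns such a point within $R$ iterations, using $\mathcal O\big((\epsilon/\eta)m^2\kappa^5\ln(R/\delta)\big)$ proximal queries.

*Proof.* Suppose that in every iteration the node average is within $\epsilon/16$ of $\Gamma_x(x)$. By Lemma 1 and induction, the method stops correctly within $1+5G^2/(h\epsilon)=R$ iterations. It remains to verify this accuracy when $P(x)\le P(0)$.

(i) Moving $\tau$ to its cell center moves each evaluation point by at most $2sG/q$. This changes $\gamma_x$ by at most $2mG/q\le\epsilon/16$. The $i$th term of $\gamma_x$ does not depend on $\tau_i$, so an iteration uses $m(2q^{m-1}+1)$ queries. Multiplying by $R$ gives the bound.

(ii) Since $\|\gamma_x\|\le2G$, the expected error is at most $2G/\sqrt B\le\epsilon/32$. By McDiarmid's inequality, the error exceeds its mean by $\epsilon/32$ with probability at most $\exp(-B/(2^{13}\kappa^2))\le\delta/R$. A union bound over the iterations completes the proof. ∎

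**Remark 1.** Clients with identical losses can be merged, so $m$ may be replaced by the number of distinct losses. Local problems need only be solved to distance $h/2$. Such errors change $\gamma_x$ by at most $(m/s)(1+s)h/2\le\epsilon/16$, which Lemma 1 tolerates.

## IV. Lower Bound Analysis

Fix $\nu=10^{-4}$ and an integer $k\ge2$. Let $z\in\mathbb R^k$ denote the first $k$ coordinates of $x\in\mathbb R^n$, and let $W=\{x:z=0\}$. For a map $\Phi:\mathbb R^n\to\mathbb R^k$, write $\operatorname{div}\Phi=\sum_{j\le k}\partial_j\Phi_j$.

The next result is proved in the Appendix. It gives a map with prescribed germs at the queries whose divergence has gradient close to a hidden vector $w$ away from them.

**Proposition 1.** There is an absolute constant $C_0\ge1/\nu$ with the following property. Let

$$0<\theta\le\tfrac12,\qquad4N(2\theta)^{k-1}\le1,\qquad\Lambda\ge\max\{k,1+\ln N\},\qquad\alpha=\frac{k\theta}{C_0\Lambda^2}.\tag{4}$$

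Let $x_1,\dots,x_N\in\mathbb R^n$ be distinct, and let $b_1,\dots,b_N,w\in W$ be unit vectors. Suppose that $w$ is $\alpha$-orthogonal to all differences of the $x_q$. Then for every $r_0>0$ there is a $C^\infty$ map $\Phi:\mathbb R^n\to\mathbb R^k$ such that:

(i) $\Phi(x)=\theta\,b_q^\top(x-x_q)\,(z-z_q)$ near each $x_q$;

(ii) $\|\nabla^2\Phi_j\|\le C_0\Lambda^2$ everywhere, for each $j$;

(iii) for every $x$, the vector $p(x)=\nabla\operatorname{div}\Phi(x)/(k\theta)$ is within $\nu$ of $\operatorname{conv}(\{w\}\cup\{b_q:\|x-x_q\|\le r_0\})$.

We can now prove the main result.

**Theorem 2 (Deterministic lower bound).** There is an absolute constant $C$ with the following property. Let $2\le k\le m$, $\omega_i=1/m$, and $0<\eta\le\epsilon$. Suppose that $\kappa\ge\max\{3,Ck^2\ln^2\kappa\}$ and $n\ge\kappa^2\ln\kappa$. Consider any deterministic algorithm that makes at most

$$Q_k=\Big(\frac{\kappa}{Ck^2\ln^2\kappa}\Big)^{k-1}$$

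local queries. There is an instance satisfying Assumption 1 on which neither its output nor any point at which it queries an envelope is $(\eta,\epsilon)$-stationary.

The instance has $k$ distinct client losses, each of class $C^\infty$ with $\frac13I\preceq\nabla^2\ell_i\preceq3I$. Its server loss is quadratic, and $f(0)-\inf f\le C\epsilon^2$.

*Proof.* **Step 1: Parameters.** Set $C=120C_0/\nu^2$ and

$$\Lambda=k\ln\kappa,\qquad a=\frac G2,\qquad\sigma=\frac\epsilon\nu,\qquad\beta=\frac{\nu}{2C_0\Lambda^2},\qquad\theta=\frac{5\sigma}{4a\beta}=\frac{C\Lambda^2}{24\kappa}.$$

Then $24\theta\le1$ and $Q_k=(24\theta)^{-(k-1)}$. We will record $N\le Q_k+2\le3Q_k$ points. Hence $4N(2\theta)^{k-1}\le12^{2-k}\le1$. Since $2\theta\ge1/\kappa$, also $\ln N\le(k-1)\ln\kappa$. Thus (4) holds, with $\alpha=5k/(\nu^2\kappa)\le\nu$.

A uniformly random unit vector of $W$ fails to be $\alpha$-orthogonal to a given vector with probability at most $2e^{-(n-k)\alpha^2/2}$. We have $\ln(8N^2)\le3\Lambda$, and the assumption on $n$ gives $n-k>6\Lambda/\alpha^2$. So for any $4N^2$ vectors, some unit vector of $W$ is $\alpha$-orthogonal to all of them.

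**Step 2: The family of instances.** Split the clients into $k$ groups whose sizes differ by at most one. Group $j$ has total weight $\bar\omega_j\ge1/(2k)$. For a map $\Phi$ as in Proposition 1, give the clients of group $j$ the envelope

$$M_j(x)=a\,e_j^\top x+\tfrac14\|x\|^2+\varphi_j(x),\qquad\varphi_j=-\frac{\beta}{k\bar\omega_j}\Phi_j.$$

By Proposition 1(ii), $\|\nabla^2\varphi_j\|\le\nu$, so $\frac14I\preceq\nabla^2M_j\preceq\frac34I$. By conjugate duality, $M_j$ is the Moreau envelope of $\ell_j=(M_j^*-\frac12\|\cdot\|^2)^*$. This loss is $C^\infty$, and $\frac13I\preceq\nabla^2\ell_j\preceq3I$. The server loss is

$$f_1(x)=\tfrac12\|x-c\|^2,\qquad c=\tfrac a2\sum_j\bar\omega_je_j.$$

**Step 3: The resisting oracle.** We record distinct points $x_1=0,x_2,\dots$ and construct unit vectors $u_0,u_1,\ldots\in W$. Each new vector is chosen $\alpha$-orthogonal to all earlier ones and to all differences of the points recorded so far. Step 1 shows that this is possible. For $t\ge1$, put

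$$A_t(x)=(2u_{t-1}+4u_t+8u_{t+1})^\top x/\sigma.$$

Choose $u_0$ first. When $x_q$ is recorded, choose $u_{2q-1}$ and $u_{2q}$. Define the *label* $t_q$ as the largest $t\in\{1,\dots,2q-1\}$ with $A_t(x_q)\ge1$, or as $0$ if there is none. Set $b_q=u_{t_q}$. Proposition 1(i) now prescribes the germ of every $M_j$ at $x_q$.

A query to an envelope at $x$ is answered by recording $x$, if it is new, and returning this germ. For a query to $\ell_j$ at $y$, we record $x=2(y+ae_j)$. Since $\nabla\varphi_j$ vanishes at recorded points, $y_j(x)=y$. The map $y_j$ is a diffeomorphism and $\ell_j\circ y_j=M_j-\frac12\|\nabla M_j\|^2$. The prescribed germ therefore determines the germ of $\ell_j$ at $y$, which we return.

At the end, record the output, and let $N$ be the number of recorded points. Choose one more vector $w=u_{2N+1}$, and take $\Phi$ from Proposition 1 with $r_0=\epsilon$. The resulting instance agrees with every answer, so the algorithm produces the same run on it.

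If $\|x_q\|\le2\sigma$ and $t\ge2q$, near-orthogonality gives $|A_t(x_q)|\le28\nu$. Thus every recorded point with $\|x_q\|\le2\sigma$ satisfies

$$A_{t_q}(x_q)\ge1\ \text{ if }t_q\ge1,\qquad A_t(x_q)<1\ \text{ for }t_q<t\le2N.\tag{5}$$

**Step 4: The implicit function.** We expand the squares in (1). The linear terms cancel by the choice of $c$, leaving

$$f(x)=\frac{\|c\|^2+a^2}2+\frac{\|x\|^2}2-\frac{a\beta}k\operatorname{div}\Phi(x)+\frac12\sum_j\bar\omega_j\Big\|\frac x2+\nabla\varphi_j(x)\Big\|^2.$$

The origin is recorded, so $f(0)=(\|c\|^2+a^2)/2\le G^2/2$ and $\|\nabla\varphi_j(x)\|\le\nu\|x\|$. Differentiating and using $a\beta\theta=5\sigma/4$, we obtain

$$\big\|\tfrac45\nabla f(x)-x+\sigma p(x)\big\|\le\nu\|x\|.\tag{6}$$

Since $\|p\|\le1+\nu$, this gives $\nabla f(x)^\top x\ge\|x\|^2-2\sigma\|x\|$. Integrating along rays yields $f\ge f(0)-2\sigma^2$. The instance therefore has all the stated properties.

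**Step 5: No recorded point is stationary.** Suppose that a recorded point $\hat x$ is $(\eta,\epsilon)$-stationary, and put $\xi=\hat x/\sigma$. Let $J\ne\emptyset$ be the set of labels of the recorded points within $2\epsilon$ of $\hat x$. Some convex combination of gradients on $\mathbb B(\hat x,\epsilon)$ has norm at most $\nu\sigma$. By (6) and Proposition 1(iii), there is

$$v\in\operatorname{conv}(\{w\}\cup\{u_t:t\in J\})\quad\text{with}\quad\|\xi-v\|\le\nu(3+\|\xi\|).$$

Since $\|v\|\le1$, it follows that $\|\xi\|\le2$ and $\|\xi-v\|\le5\nu$.

The vector $w$ is $\nu$-orthogonal to $\hat x=\hat x-x_1$ and to each $u_t$ with $t\in J$. Its weight in $v$ is therefore at most $8\nu$. Move this weight to any element of $J$. This gives a convex combination $v'=\sum_{t\in J}\lambda_tu_t$ with $\|\xi-v'\|\le21\nu$. Set $\lambda_t=0$ for $t\notin J$.

Every recorded $x_q$ within $2\epsilon$ of $\hat x$ now satisfies $\|x_q/\sigma-v'\|\le23\nu$. Hence $\|x_q\|\le2\sigma$ and $|u_t^\top x_q/\sigma-\lambda_t|\le24\nu$ for all $t$. So $A_t(x_q)$ is within $336\nu<0.1$ of

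$$\bar A_t=2\lambda_{t-1}+4\lambda_t+8\lambda_{t+1}.$$

By (5),

$$\bar A_t\ge0.9\ \text{ for }t\in J\setminus\{0\},\qquad\bar A_t\le1.1\ \text{ for }\min J<t\le2N.\tag{7}$$

Let $T=\max J\le2N-1$. If $J=\{T\}$, then $\bar A_{T+1}=2$, which contradicts (7).

Otherwise, (7) gives $\bar A_T=2\lambda_{T-1}+4\lambda_T\in[0.9,1.1]$. Then $\lambda_{T-1}+\lambda_T<1$, so $\min J<T-1$. But

$$\bar A_{T-1}\ge4\lambda_{T-1}+8\lambda_T=2\bar A_T\ge1.8,$$

which again contradicts (7). ∎

**Corollary 1.** (i) **[Separation]** Let $\kappa$ be large, $\eta=\epsilon$, $\omega_i=1/m$, $n=\lceil\kappa^2\ln\kappa\rceil$, and $m=\lfloor\sqrt{\kappa/(3C)}/\ln\kappa\rfloor$. Then $\mathcal O(\kappa^6)$ proximal queries suffice with probability $0.99$. Deterministic methods need $\exp(\Omega(\sqrt\kappa/\ln\kappa))$ local queries.

(ii) **[Random bits]** In the setting of Theorem 2, suppose that a method uses at most $L$ random bits and $Q$ local queries, and succeeds with positive probability on every instance. Then $2^L(Q+1)>Q_k$.

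*Proof.* For (i), apply Theorem 1(ii), and Theorem 2 with $k=m$, where $Q_m\ge3^{m-1}$. For (ii), run the method on all $2^L$ seeds and query an envelope at each output. This deterministic procedure always queries a stationary point, so Theorem 2 applies. ∎

**Remark 2.** The criterion of [1] is a bound on $\nabla f^\eta$, where $f^\eta$ is $f$ with its penalty term averaged over $\mathbb B(x,\eta)$. If $\eta\le\epsilon$ and $\|\nabla f^\eta(x)\|\le\epsilon$, then $x$ is $(\eta,2\epsilon)$-stationary. Theorem 2 therefore applies to that criterion, with $2\epsilon$ in place of $\epsilon$. Theorem 1 is proved only for Goldstein stationarity.

**Remark 3.** For $\eta>\epsilon$, put $t=\sqrt{\epsilon/\eta}$ and replace $f_1$ and $M_j$ by $f_1(t\,\cdot)$ and $M_j(t\,\cdot)/t$. Assumption 1 still holds, and the objective becomes $f(t\,\cdot)$. A point $x$ is $(\eta,\epsilon)$-stationary for it exactly when $tx$ is $(\sqrt{\eta\epsilon},\sqrt{\eta\epsilon})$-stationary for $f$. For envelope queries, the query bound of Theorem 2 thus holds with $\kappa=G/\sqrt{\eta\epsilon}$. This covers a fixed radius $\eta$ with $\epsilon\to0$.

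## V. Concluding Remarks

For convex proximal clients with accurate local solves, Goldstein stationarity in the hierarchical model of [1] can be reached with no dependence on the model dimension. Randomization, however, cannot be dropped cheaply. In high dimension, with $\eta=\epsilon\to0$ and $k\ge2$ distinct clients, the deterministic exponent of $1/\epsilon$ lies between $k-1$ and $k+2$. The randomized exponent is at most five for every $k$.

We have not closed the additive gap of three, nor determined the optimal randomized rate. The hard losses have bounded second derivatives but no uniform bound on their third derivatives. With such a bound, gradient descent on $f$ would apply.

## VI. Appendix

We first construct a measurable field of constant divergence that is small near a finite set. The duality with a weighted Poincaré inequality is standard; see, for example, [13].

**Lemma 2.** Let $k\ge2$, $0<\theta\le\frac12$, and $4N(2\theta)^{k-1}\le1$. Let $Z\subset\mathbb R^k$ be nonempty with at most $N$ points. There is a measurable $v:\mathbb R^k\to\mathbb R^k$ with $\|v(z)\|\le\operatorname{dist}(z,Z)$ and $\operatorname{div}v=k\theta$ in the sense of distributions.

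*Proof.* Let $E$ be a nonempty bounded open set. Write $\operatorname{vol}E=V_kR^k$, where $V_k$ is the volume of the unit ball. Let $U$ be the union of the open balls of radius $2\theta R$ centered at the points of $Z$. The hypotheses give

$$\operatorname{vol}U\le\tfrac14V_kR^k,\qquad\mathcal H^{k-1}(\partial U)\le\tfrac14kV_kR^{k-1}.$$

By the isoperimetric inequality, the boundary of $E\setminus\overline U$ has measure at least $\frac34kV_kR^{k-1}$. This boundary lies in $(\partial E\setminus U)\cup\partial U$. Hence $\mathcal H^{k-1}(\partial E\setminus U)\ge\frac12kV_kR^{k-1}$, and

$$\int_{\partial E}\operatorname{dist}(\cdot,Z)\,d\mathcal H^{k-1}\ge k\theta\operatorname{vol}E.$$

Apply this to the sets $\{|u|>t\}$ for $u\in C_c^\infty(\mathbb R^k)$. The coarea formula yields

$$k\theta\int|u|\le\int\operatorname{dist}(\cdot,Z)\,\|\nabla u\|.$$

So the functional $\operatorname{dist}(\cdot,Z)\nabla u\mapsto-k\theta\int u$ has norm at most one on a subspace of $L^1(\mathbb R^k;\mathbb R^k)$. By the Hahn–Banach theorem, it is represented by a field $b$ with $\|b\|\le1$. Take $v=\operatorname{dist}(\cdot,Z)\,b$. ∎

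*Proof of Proposition 1.* Here $K$ denotes absolute constants that are independent of $C_0$ and may change between lines. Off the points $x_q$, let $r_q=\|x-x_q\|$ and $r=\min_qr_q$. We say that a smooth scalar-, vector-, or matrix-valued function $F$ *has size* $b(x)$ if

$$\|D^jF(x)\|\le Kb(x)\,(\Lambda/r)^j,\qquad j=0,1,2.$$

Sizes add under sums and multiply under products.

**Step 1: A smooth distance and a hidden coordinate.** Define

$$S=\sum_qr_q^{-\Lambda},\qquad\pi_q=r_q^{-\Lambda}/S,\qquad\rho=S^{-1/\Lambda}.$$

The $\pi_q$ are Shepard's interpolation weights [14]. Since $\Lambda\ge\ln N$, we have $r/3\le\rho\le r$.

Direct differentiation shows that $r_q^{-\Lambda}$, $S$, $1/S$, $\pi_q$, and $\rho$ each have size equal to their own value. Consequently, $\nabla\rho=\rho\sum_q\pi_q(x-x_q)/r_q^2$ has size $1$.

If $r_q>er$, then $\pi_qr_q\le r(r/r_q)^{\Lambda-1}\le r/N$. Therefore $\sum_q\pi_qr_q\le4r$. It follows that

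$$g(x)=\sum_q\pi_q(x)\,w^\top(x-x_q)$$

has size $r$.

Fix $x$, and let $x_*$ be a nearest point among the $x_q$. As a function of $x'$,

$$g(x')=w^\top(x'-x_*)+\sum_q\pi_q(x')\,w^\top(x_*-x_q),$$

and $|w^\top(x_*-x_q)|\le2\alpha r_q(x)$. Differentiating at $x'=x$ gives

$$\|\nabla g-w\|\le K\alpha\Lambda,\qquad\|\nabla^2g\|\le K\alpha\Lambda^2/r.\tag{8}$$

**Step 2: Smoothing without changing the divergence.** Take $v$ from Lemma 2 with $Z=\{z_1,\dots,z_N\}$. We mollify $v$ at the variable scale $\rho$ and add a correction, in the manner of commuting mollifiers [15]. For $t>0$ and $\xi\sim\mathcal N(0,I_k/k)$, let

$$V(z,t)=\mathbb E[v(z+t\xi)],\qquad A(z,t)=\mathbb E\big[v(z+t\xi)\xi^\top-\xi\,v(z+t\xi)^\top\big].$$

Both are smooth, since $v$ grows at most linearly, and $\operatorname{div}_zV=k\theta$. The heat equation and Gaussian integration by parts give

$$\partial_tV=\tfrac tk\Delta_zV,\qquad A_{jl}=\tfrac tk(\partial_lV_j-\partial_jV_l).$$

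Because $\operatorname{div}_zV$ is constant, $\sum_j\partial_jA_{jl}=-\partial_tV_l$. Define

$$\Psi(x)=V(z,\rho(x))+A(z,\rho(x))\,\nabla_z\rho(x).$$

By the chain rule, with all indices at most $k$,

$$\operatorname{div}\Psi=k\theta+\sum_l\Big(\partial_tV_l+\sum_j\partial_jA_{jl}\Big)\partial_l\rho+\sum_{j,l}\big(\partial_tA_{jl}\,\partial_j\rho\,\partial_l\rho+A_{jl}\,\partial_j\partial_l\rho\big).$$

The first sum vanishes by the preceding identity. The second vanishes because $A$ is antisymmetric. So $\operatorname{div}\Psi=k\theta$.

To bound $\Psi$, write $V$ and $A$ as integrals of $v(y)$ against the kernels $\phi$ and $\xi\phi$. Here $\phi$ is the density of $\mathcal N(z,t^2I_k/k)$ at $y$, and $\xi=(y-z)/t$. Along unit directions in $(z,t)$, the derivatives of order $j\le2$ of both kernels are at most $K(k/t)^j(1+\|\xi\|)^5\phi$.

At $t=\rho(x)$ we have $\operatorname{dist}(z,Z)\le r\le3t$, so $\|v(y)\|\le t(3+\|\xi\|)$. Also $\mathbb E[(1+\|\xi\|)^6]\le K$, uniformly in $k$. The derivatives of order $j\le2$ of $V$ and $A$ at $(z,\rho(x))$ are thus at most $Kr(k/r)^j$.

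Now use $k\le\Lambda$, $\|\nabla\rho\|\le K$, and $\|\nabla^2\rho\|\le K\Lambda/r$. The chain rule shows that $V(z,\rho)$ and $A(z,\rho)$ have size $r$. Hence $\Psi$ has size $r$.

**Step 3: The map away from the points.** Let $\Phi^0=g\Psi$. It has size $r^2$, that is,

$$\|\Phi^0\|\le Kr^2,\qquad\|D\Phi^0\|\le K\Lambda r,\qquad\|D^2\Phi^0\|\le K\Lambda^2.\tag{9}$$

Moreover, $\operatorname{div}\Phi^0=k\theta g+(\nabla_zg)^\top\Psi$. Since $w\in W$, (8) gives $\|\nabla_zg\|\le K\alpha\Lambda$. Using (8) again, together with $\|\Psi\|\le Kr$ and $\|D\Psi\|\le K\Lambda$, we obtain

$$\|\nabla\operatorname{div}\Phi^0-k\theta w\|\le K\alpha\Lambda^2=Kk\theta/C_0\le\nu k\theta/2\tag{10}$$

when $C_0$ is large enough.

**Step 4: Inserting the germs.** Decrease $r_0$ so that the balls $\mathbb B(x_q,2r_0)$ are disjoint. Let $\Phi^q$ be the quadratic map in (i). Since $b_q\in W$, we have $\nabla\operatorname{div}\Phi^q=k\theta b_q$. On $\mathbb B(x_q,r_0)$, the map $\Phi^q$ also satisfies (9).

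Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For $\delta\in(0,1]$, put

$$\chi=\chi_0\big(\delta\ln(r_q/r_0)\big),\qquad\Phi=(1-\chi)\Phi^0+\chi\Phi^q\quad\text{on }\mathbb B(x_q,r_0),$$

and let $\Phi=\Phi^0$ elsewhere. Then $\Phi$ is $C^\infty$ on $\mathbb R^n$ and satisfies (i).

For $j=1,2$, we have $\|D^j\chi\|\le K\delta r^{-j}$. By (9),

$$\big\|D^2\Phi-(1-\chi)D^2\Phi^0-\chi D^2\Phi^q\big\|\le K\delta\Lambda.$$

This gives (ii) for large $C_0$. It also shows that $\nabla\operatorname{div}\Phi$ is within $Kk\delta\Lambda$ of $(1-\chi)\nabla\operatorname{div}\Phi^0+\chi k\theta b_q$. Choose $\delta$ so that $K\delta\Lambda\le\nu\theta/2$. Then (10) gives (iii). ∎
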